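\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}

\title{\bf Density Estimation via the Ergodic Theorem:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo averages, such as those arising from the Fourier integral theorem, converge for every ergodic process, yet no density estimator is consistent for all of these processes. We determine exactly what can be estimated from such data. For any family of densities and any functional on it, a consistent estimator exists if and only if each density can be assigned finitely many integral inequalities that it satisfies, so that densities with distant values of the functional receive incompatible inequalities. The condition is the same for weak and strong consistency, and for general ergodic processes and deterministic dynamic systems. When a vanishing fraction of the data may be contaminated, it becomes continuity in the weak topology of $L_1$. Illustrations include smoothness classes and normal mixtures.
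\end{abstract}

\section{Introduction}

With independent data a density can be estimated without prior knowledge: the kernel estimator is $L_1$ consistent for every density on $\R^d$ \citep{DG85}. With dependent data one usually adds a mixing condition; see \citet{Hang18} for dynamic systems. Such conditions are hard to verify, and it is natural to ask what remains when $X_1,X_2,\ldots$ are only known to be stationary and ergodic.

\citet{HW20} read the Fourier integral theorem as a recipe for Monte Carlo estimation. Their density estimator is the average
\begin{equation}\label{eq:fourier}
f_{n,R}(x)=\frac1n\sum_{t=1}^n\prod_{j=1}^d\frac{\sin(R(x_j-X_{tj}))}{\pi(x_j-X_{tj})}.
\end{equation}
For fixed $R$ it converges by the ergodic theorem alone, and the limit is the true density if the Fourier transform of that density vanishes outside $[-R,R]^d$. They treat smooth densities, mixing densities, regression functions and modes for independent data, and transition densities for geometrically ergodic Markov sequences. Dynamic systems and contaminated data are two of the directions they leave open. We ask which functionals of the marginal density, over which families, can be estimated in these settings by any method.

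What is known for ergodic data consists of counterexamples and sufficient conditions. \citet{GL92} showed that the kernel estimator can fail. \citet{AN98} proved that every density estimator fails for some ergodic process, and \citet{N99} did the same for regression and classification. In the other direction, \citet{NMK98} gave a consistent estimator for univariate densities with a known bound on their variation. Topological criteria for estimation and testing are available for independent data; see \citet{LS60} and \citet{DP94}. For ergodic data, \citet{N06} gives sufficient conditions for testing, and \citet{R12} characterizes an asymmetric form of testability over finite alphabets. We know of no earlier necessary and sufficient condition for families of densities.

The idea can be seen in a small example. Averages of bounded functions converge, so a functional that depends continuously on their limits can be estimated. One might guess that nothing else can. Suppose, however, that the marginal law is $N(a,1)$, and consider
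\begin{equation}\label{eq:test}
e_0(x)=\frac{\exp(x^2/2)}{1+x^2}.
\end{equation}
Its mean is finite when $a=0$ and infinite otherwise. We shall see that this allows us to decide whether $a=0$ from any ergodic process. For the Cauchy location family no such function exists, and no procedure of any kind can decide the question. Unbounded averages therefore have to be part of the answer. Our main result says that nothing further is needed.

\paragraph{Contribution.} We characterize the functionals that can be estimated from ergodic data, with no assumption on the family or the functional. When consistency is impossible, we find the smallest attainable asymptotic error up to a factor of two. We also characterize the functionals that can be estimated under vanishing contamination. The main difficulty is necessity, since an arbitrary measurable estimator may use the order of the observations and all of their digits. We show that neither helps.

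\paragraph{Organization.} Section~\ref{sec:ergodic} states the criterion and Section~\ref{sec:robust} its counterpart for contaminated data. Section~\ref{sec:ill} applies them to particular families. The theorems are proved in Section~\ref{sec:proofs} and the corollaries in Appendix~\ref{sec:app}. Section~\ref{sec:disc} describes what remains open.

\paragraph{Notation.} We identify a density on $\R^d$ with its probability measure and write $\mu(e)=\int e\,d\mu$. The empirical measure of the first $n$ observations is $P_n$, the Fourier transform of $\mu$ is $\widehat\mu$, and $\phi$ is the standard normal density. The \emph{weak topology} on densities is generated by the maps $f\mapsto f(u)$ with $u$ bounded and Borel. It is finer than the topology of convergence in distribution.

\section{Estimation from ergodic data}\label{sec:ergodic}

Let $\F$ be a nonempty family of densities on $\R^d$ and let $\theta$ be any map from $\F$ to a metric space $(\Theta,\rho)$. Density estimation is the case $\theta(f)=f$ with the $L_1$ distance. Other choices are a mode, a regression function, a mixing density, or the indicator of a hypothesis. An \emph{estimator} is a sequence of Borel functions $\est_n$ of $X_1,\ldots,X_n$ and, possibly, of an independent uniform variable.

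An \emph{ergodic dynamic system with density $f$} is a process with $X_1\sim f$ and $X_{t+1}=T(X_t)$, where the Borel map $T$ preserves $f$ and is ergodic. A stationary process is \emph{mixing} if $\Prob(A\cap\sigma^{-t}B)\to\Prob(A)\Prob(B)$ for all events $A$ and $B$, where $\sigma$ is the shift. This is weaker than the strong mixing condition used in time series analysis.

\subsection{Certificates}

\begin{definition}
A certificate for a density $f$ is a set of probability measures
\[
N=\{\mu:\ \mu(e)<1\text{ for all }e\in\E\}
\]
that contains $f$, where $\E$ is a finite set of Borel functions $e:\R^d\to[0,\infty]$, called tests.
\end{definition}

The tests are e-variables for $f$ in the sense of \citet{VW21}. A finite intersection of certificates for $f$ is again one. By adding constants and rescaling, we may include in a certificate any inequality $\mu(e)<c$ with $e$ bounded below, or $\mu(e)>c$ with $e$ bounded above, provided that $f$ satisfies it. By the ergodic theorem, $P_n$ almost surely lies in any given certificate for the true density for all large $n$.

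\begin{definition}
The functional $\theta$ is $\eps$-separated if every $f\in\F$ can be given a certificate $N_f$ such that no density belongs to $N_f\cap N_g$ when $\rho(\theta(f),\theta(g))>\eps$.
\end{definition}

The excluded densities range over all densities on $\R^d$, not only over $\F$. The definition involves no process and no sample size.

\subsection{The criterion}

\begin{theorem}\label{thm:main}
The following statements are equivalent.

\noindent (i) Some estimator converges almost surely to $\theta(f)$ for every stationary ergodic process with marginal density $f\in\F$.

\noindent (ii) Some estimator converges in probability to $\theta(f)$ for every ergodic dynamic system with density $f\in\F$.

\noindent (iii) Some estimator converges in probability to $\theta(f)$ for every stationary mixing process with marginal density $f\in\F$.

\noindent (iv) The functional $\theta$ is $\eps$-separated for every $\eps>0$.

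\noindent When they hold, the estimator in (i) can be taken to be a function of $n$ and $P_n$ alone.
\end{theorem}

We call $\theta$ \emph{estimable} when these statements hold. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:pmain} from the following quantitative version.

\begin{theorem}\label{thm:quant}
(a) If $\theta$ is $\eps$-separated, there is an estimator with countably many values, depending only on $n$ and $P_n$, such that for every stationary ergodic process with marginal density $f\in\F$,
\[
\Prob\big(\rho(\est_n,\theta(f))\le\eps\text{ for all large }n\big)=1.
\]
(b) If some estimator satisfies $\Prob(\rho(\est_n,\theta(f))>r)\to0$ for every ergodic dynamic system with density $f\in\F$, then $\theta$ is $2r$-separated.
\end{theorem}

\noindent The two parts are proved in Sections~\ref{sec:pa} and~\ref{sec:pb}.

We note two consequences. First, let $\eps^*$ be the infimum of the $\eps$ for which $\theta$ is $\eps$-separated. Then the best asymptotic error that can be guaranteed lies between $\eps^*/2$ and $\eps^*$. Second, an impossibility proof no longer requires the construction of a process. It suffices to find $f\in\F$ and $\eps>0$ such that every certificate for $f$ contains some $g\in\F$ with $\rho(\theta(f),\theta(g))>\eps$.

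\subsection{Topological form}

Certificates form a base for a topology on the set of all densities, which we call the \emph{Monte Carlo topology}. It is finer than the weak topology.

\begin{corollary}\label{cor:top}
(a) An estimable functional is continuous on $\F$ in the Monte Carlo topology. If $\F$ is countable, the converse holds.

\noindent (b) Two disjoint families of densities can be consistently told apart from every stationary ergodic process if and only if they lie in disjoint open sets of the Monte Carlo topology.
\end{corollary}

\noindent See Appendix~\ref{sec:app} for the proof. Example~1 shows that countability cannot be dropped in (a).

\section{Estimation from contaminated data}\label{sec:robust}

A single outlier can ruin the average of an unbounded test, so contamination should change the criterion. Call $(Z_t)$ a \emph{contaminated sample from $f$} if, on the same probability space, there is a stationary ergodic process $(X_t)$ with marginal density $f$ such that
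\[
\frac1n\sum_{t=1}^n\one\{Z_t\ne X_t\}\to0\quad\text{almost surely}.
\]
The positions and values of the outliers may depend on $(X_t)$.

\begin{theorem}\label{thm:robust}
The following statements are equivalent.

\noindent (i) Some estimator converges almost surely to $\theta(f)$ for every contaminated sample from every $f\in\F$.

\noindent (ii) The same holds with convergence in probability.

\noindent (iii) The functional $\theta$ is continuous on $\F$ in the weak topology.
\end{theorem}

\noindent Section~\ref{sec:prob} contains the proof. For families without tail effects, the two criteria agree.

\begin{corollary}\label{cor:comp}
Assume that for each $f\in\F$ there is $C<\infty$ with $g\le Cf$ for all $g\in\F$. Then $\theta$ is estimable if and only if it is weakly continuous. If $\F$ is also convex and closed in $L_1$, the density is estimable if and only if $\F$ is compact in $L_1$.
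\end{corollary}

The assumption holds for any family of densities on $[0,1]^d$ lying between two fixed positive constants. For closed convex families of this kind, compactness is thus necessary as well as sufficient.

\section{Illustrations}\label{sec:ill}

The first two examples explain the form of the criterion. The other three concern the smoothness classes of \citet{HW20} and mixtures.

\subsection{Example 1.}
Let $\F=\{\phi(\cdot-a):a\in\R\}$ and $\theta=\one\{a=0\}$. The function $e_0$ in \eqref{eq:test} has mean $\sqrt{\pi/2}<2$ under $\phi$, so we give $\phi$ the certificate $\{\mu(e_0)<2\}$. For $a\ne0$ its mean is infinite, so $\{\mu(\min\{e_0,K_a\})>2\}$ is a certificate for $\phi(\cdot-a)$ when $K_a$ is large. These certificates are disjoint from the first. Hence $\theta$ is estimable, although by Theorem~\ref{thm:robust} not under contamination.

For the Cauchy densities $f_a$ with location $a$, we have $f_a\le3f_0$ when $|a|\le1$. Dominated convergence gives $f_a(e)\to f_0(e)$ as $a\to0$ for every test $e$ of $f_0$. So $\one\{a=0\}$ is not estimable.

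Translates of $e_0$ show that the normal location family is discrete in the Monte Carlo topology, so every functional on it is continuous. There are more $\{0,1\}$-valued functionals on this family than there are $\{0,1\}$-valued estimators. Continuity alone is therefore not sufficient in general.

\subsection{Example 2.}
Let $f_k(x)=\phi(x)(1+\sin kx)$ and $g_k(x)=f_k(x-1/k)$. Both sequences converge weakly to $\phi$, and their $L_1$ distances from $\phi$ tend to $2/\pi$. By the Riemann--Lebesgue lemma $f_k(e)\to\phi(e)$ for every test $e$ of $\phi$, so the density is not estimable on $\{\phi,f_1,f_2,\ldots\}$.

On the other hand $g_k(e_0)=\infty$, so $\phi$ is isolated in $\{\phi,g_1,g_2,\ldots\}$ for the Monte Carlo topology. Each $g_k$ is already isolated for the weak topology. By Corollary~\ref{cor:top}, the density is estimable on this family. The obvious bijection between the two families is a homeomorphism for both the weak and the norm topology, so these topologies on $\F$ cannot decide estimability.

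\subsection{Example 3.}
Let $\F_w=\{f:|\widehat f|\le w\}$ for a known envelope $w$. If $w\in L_2$, convergence in distribution within $\F_w$ implies convergence in $L_2$, by dominated convergence and Plancherel's theorem, and then in $L_1$, by Scheff\'e's lemma. So the density is estimable, even under contamination. An explicit $L_2$ consistent estimator is the inverse Fourier transform of
\[
\widehat P_n\cdot\min\{1,w/|\widehat P_n|\},
\]
which is \eqref{eq:fourier} when $w$ is the indicator of $[-R,R]^d$. This covers the supersmooth classes with known constants.

For the ordinary smooth envelope $w(s)=c\prod_j(1+|s_j|^\beta)^{-1}$, with $c>1$ and $\beta>0$, \emph{the density is estimable if and only if $\beta>1/2$}. It remains to treat $\beta\le1/2$. Let $f$ be the $N(0,vI)$ density, with $v$ so large that $\sup|\widehat f|/w<1$, and put
\[
g_k(x)=f(x)\{1+a\sin(x_1)\sin(kx_1^2)\},\qquad0<a<1.
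\]
The perturbation is odd, so $g_k$ is a density. With $q=(1+4k^2v^2)^{1/2}$, the Fourier transform of the $N(0,v)$ density multiplied by $\exp(\pm ikx^2)$ has modulus
\[
q^{-1/2}\exp\{-vs^2/(2q^2)\}\le C(1+|s|)^{-1/2},
\]
where $C$ does not depend on $k$. The factor $\sin(x_1)$ only shifts frequencies by one. Hence all $g_k$ lie in $\F_w$ if $a$ is small. The Riemann--Lebesgue lemma in the variable $x_1^2$ gives $g_k(e)\to f(e)$ for every test $e$ of $f$. It also gives $\liminf\|g_k-f\|_1\ge(a/2)\int f|\sin x_1|>0$. So the density is not estimable.

\subsection{Example 4.}
Now let the constants be unknown. Take $\F$ to be the densities whose Fourier transform has compact support; these satisfy a supersmooth bound of every order. Fix $f\in\F$, and let $p_m$ be the Fej\'er kernel of order $m$, scaled to have mean one over a period. For large $k$, the function $g(x)=f(x)p_m(kx_1)$ belongs to $\F$. As $k\to\infty$, we have $g(e)\to f(e)$ for every test $e$ of $f$, while $\|g-f\|_1$ tends to the mean of $|p_m-1|$. That mean tends to $2$ as $m\to\infty$.

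Thus the density is not $\eps$-separated for any $\eps<2$. By Theorem~\ref{thm:quant}(b), no estimator can guarantee an asymptotic $L_1$ error below $1$ on all ergodic dynamic systems with density in $\F$. This is the error of the estimator that always reports zero.

\subsection{Example 5.}
Location mixtures of a known density have a common $L_1$ modulus of continuity. Convergence in distribution among them therefore implies $L_1$ convergence, and the density is estimable.

For finite normal mixtures with an unknown number of components and an unknown common variance, the conclusion is instead that of Example~4. Let $M_1,\ldots,M_m$ be independent $N(0,1-v)$ variables, and let $g$ be the equally weighted mixture of the laws $N(M_i,v)$. Then $g(e)$ is the conditional mean, given $(M_i)$, of the average of $e$ over $m$ independent standard normal variables. Hence $\Exs|g(e)-\phi(e)|\to0$ as $m\to\infty$, uniformly in $v\in(0,1)$. Given a certificate for $\phi$, we can therefore fix $m$ so that for every $v$ it contains such a mixture. As $v\to0$, the $L_1$ distance of these mixtures from $\phi$ tends to $2$.

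\section{Proofs}\label{sec:proofs}

We use twice the fact that $L_1$ is separable, so that every open cover of any of its subsets has a countable subcover.

\subsection{Proof of Theorem~\ref{thm:quant}(a)}\label{sec:pa}

Let $(N_f)$ be certificates showing that $\theta$ is $\eps$-separated, and let $\E_f$ be the tests of $N_f$.

\paragraph{From densities to empirical measures.} For each test $e$ and each rational $q$, consider the points of $\{e<q\}$ that are not Lebesgue density points of that set. Over all $q$ these points form a null set, and we redefine $e=\infty$ on a Borel null set containing it. This does not change which densities lie in the certificates.

Suppose that a finitely supported $\mu$ now lies in $N_f\cap N_g$. Choose $\eta>0$ with $\mu(e)+\eta<1$ for all $e\in\E_f\cup\E_g$. Every atom $x$ of $\mu$ has $e(x)<\infty$, so it is a density point of each of the sets $\{e<e(x)+\eta\}$. Their intersection thus has positive measure. Spreading each atom over the corresponding intersection produces a density in $N_f\cap N_g$. Hence $\rho(\theta(f),\theta(g))\le\eps$.

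\paragraph{Bounded tests.} For each $f$ choose an integer $\ell(f)\ge2$ such that $c_f=1-1/\ell(f)$ exceeds $f(e)$ for all $e\in\E_f$. Choose a Borel set $G_f$ on which these tests are bounded, with $f(G_f)>c_f$. Put
\begin{align*}
N_f^-&=\{\mu:\ \mu(e)<c_f\text{ for all }e\in\E_f\},\\
W_f&=\{\mu:\ \mu(G_f)>c_f,\ \mu(e\one_{G_f})<c_f\text{ for all }e\in\E_f\}.
\end{align*}
Both are certificates for $f$. If $\mu\in N_f^-\cap W_g$ and $c_g\ge c_f$, then $\mu(\cdot\mid G_g)\in N_f\cap N_g$. Therefore, for finitely supported $\mu$,
\begin{equation}\label{eq:priority}
\mu\in N_f^-\cap W_g\ \text{ and }\ \ell(g)\ge\ell(f)\quad\Longrightarrow\quad\rho(\theta(f),\theta(g))\le\eps.
\end{equation}

\paragraph{The estimator.} The densities in $W_g$ form a relatively open set in $L_1$, since its tests are bounded. Taking a countable subcover for each value of $\ell$, we find $g_1,g_2,\ldots\in\F$ such that every $f\in\F$ lies in some $W_{g_j}$ with $\ell(g_j)=\ell(f)$. Among the $j\le n$ with $P_n\in W_{g_j}$, select the first one for which $\ell(g_j)$ is largest, and report $\theta(g_j)$. If there is none, report $\theta(g_1)$.

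Let $f$ be the marginal density, and fix $j_0$ with $f\in W_{g_{j_0}}$ and $\ell(g_{j_0})=\ell(f)$. By the ergodic theorem, almost surely $P_n\in N_f^-\cap W_{g_{j_0}}$ for all large $n$. The selected index then has $\ell(g_j)\ge\ell(f)$, and \eqref{eq:priority} bounds the error by $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:quant}(b)}\label{sec:pb}

We first use Baire's theorem to find an open set of processes, ergodic or not, on which the estimator has settled on $\theta(f)$. This step is modelled on the locking sequences of \citet{BB75}. Since mixtures of processes are then allowed, the worst error probability is a concave function of the marginal density. A supporting hyperplane of this function provides the certificate.

\paragraph{Spaces of processes.} For a density $h$, let $S(h)$ be the set of laws of stationary processes $(X_t)_{t\in\mathbb Z}$ with marginal $h$. It is compact and metrizable under convergence in distribution. A property holds for \emph{generic} $\pi\in S(h)$ if it fails only on a meagre set. For $B\subset(\R^d)^n$, we write $\pi(B)$ for the probability that $(X_1,\ldots,X_n)\in B$.

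A \emph{rectangle} is a product of Borel subsets of $\R^d$. If $B$ is a rectangle, $\pi\mapsto\pi(B)$ is continuous on $S(h)$, because the indicator of each side can be approximated in $L_1(h)$ by continuous functions with values in $[0,1]$. Borrowing a term from \citet{EKS98}, we call a countable union of rectangles \emph{$\omega$-open}. For such a set $\pi\mapsto\pi(B)$ is lower semicontinuous. An $\omega$-open set is \emph{thick} if it meets every rectangle of positive Lebesgue measure in a set of positive measure. That intersection then contains a rectangle of positive measure, so finite intersections of thick sets are thick.

Let $\A_k$ be the partition of $\R^d$ into the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and the complement of that set. Write $\mu[k]$ for the vector of masses that $\mu$ gives to these cells, and $\pi_k$ for the joint law of the cells containing $X_1,\ldots,X_k$. The vectors $\pi_k$ are continuous in $\pi$ and together determine it, so they generate the topology of $S(h)$.

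A \emph{pattern} is a pair $s=(k,V)$, where $V$ is an open box with rational endpoints in the Euclidean space containing $\pi_k$. Put
\[
S_s(h)=\{\pi\in S(h):\pi_k\in V\},\qquad H_s=\{h:S_s(h)\ne\emptyset\}.
\]
There are countably many patterns, and the sets $S_s(h)$ form a base of $S(h)$. We say that $s'$ \emph{refines} $s$ if $S_{s'}(h)\subset S_s(h)$ for every $h$. The set $H_s$ is convex, and
\begin{equation}\label{eq:open}
\text{if $f\in H_s$, then $h\in H_s$ whenever $h[k]$ is close enough to $f[k]$.}
\end{equation}
Indeed, in that case $h[k]=(1-a)f[k]+aq$ for a small $a$ and a probability vector $q$. Take the cell process of some $\pi\in S_s(f)$ with probability $1-a$, and an i.i.d.\ sequence of cells with law $q$ otherwise. Then draw each $X_t$ independently from $h$ conditioned on its cell. The result lies in $S_s(h)$.

That ergodic laws are generic among all stationary laws goes back to \citet{P61}. We need the following version with a fixed marginal.

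\begin{lemma}\label{lem:generic}
Let $h$ be a density and let $O\subset(\R^d)^n$ be thick. A generic $\pi\in S(h)$ is the law of an ergodic dynamic system and satisfies $\pi(O)=1$.
\end{lemma}

\begin{proof}
We first show that any densities $h_1,\ldots,h_L$ have a coupling concentrated on a given thick set $\bigcup_j\prod_{t=1}^LC_{jt}$. Start with residual measures $\nu_t=h_t$. At step $j$ let $m_j=\min_t\nu_t(C_{jt})$. If $m_j>0$, add $m_j\bigotimes_t\nu_t(\cdot\mid C_{jt})$ to the coupling and subtract its marginals from the $\nu_t$. After this step, $\nu_t(C_{jt})=0$ for some $t$. The limiting residuals all have the same mass. If this mass were positive, the product of the sets on which their densities are positive would be a rectangle of positive measure meeting the thick set in a null set. So the mass is zero and the coupling is complete.

Next we approximate a given $\pi\in S(h)$. Fix $k$ and $L\ge\max\{k,n\}$, and let $p(w)$ be the $\pi$-probability of the word of cells $w\in\A_k^L$. By stationarity, each cell $A$ can be split, up to an $h$-null set, into disjoint Borel sets $A_{w,t}$ of $h$-mass $p(w)/L$, indexed by the pairs with $w_t=A$ and $p(w)>0$. The blocks of length $L$ whose windows of length $n$ all lie in $O$ form a thick set. For each $w$, let $Q_w$ be a coupling of $h(\cdot\mid A_{w,1}),\ldots,h(\cdot\mid A_{w,L})$ concentrated on that set.

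Concatenate independent blocks with law $\sum_wp(w)Q_w$, and shift by an amount uniform on $\{0,\ldots,L-1\}$. The resulting law $\pi'$ is stationary and ergodic, and has marginal $h$. Each coordinate of $\pi'_k$ is within $k/L$ of that of $\pi_k$, and $\pi'(O)\ge1-n/L$. Moreover $X_1$ determines $(w,t)$, and hence the cell of $X_2$, unless it ends a block.

Taking $k$ and then $L$ large, we conclude that the ergodic laws are dense, and that for every $j$ the following open sets are dense:
\[
\{\pi:\pi(O)>1-1/j\},\qquad\{\pi:\pi(X_2\in c(X_1))>1-1/j\text{ for some Borel }c:\R^d\to\A_j\}.
\]
On their intersection over $j$ we have $\pi(O)=1$, and $X_2=T(X_1)$ almost surely for some Borel map $T$. Finally, the ergodic laws form a $G_\delta$ set. Indeed, by the mean ergodic theorem they are the $\pi$ for which $\inf_m\operatorname{var}_\pi(m^{-1}\sum_{t=1}^mu\circ\sigma^t)=0$ for each of the countably many indicators $u$ of words of cells.
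\end{proof}

The next lemma is what allows the estimator to be an arbitrary Borel function.

\begin{lemma}\label{lem:baire}
For every Borel set $B\subset(\R^d)^n$ there is an $\omega$-open set $B^*$ such that, for every density $h$, generic $\pi\in S(h)$ satisfy $\pi(B\triangle B^*)=0$.
\end{lemma}

\begin{proof}
The sets with this property include the rectangles and are closed under countable unions. To see that they are closed under complements, it suffices to treat the complement of an $\omega$-open set $O$. Among countable unions of rectangles that meet $O$ in a null set, choose one, $O'$, of largest standard Gaussian measure. By maximality, $O\cup O'$ is thick, so $\pi(O\cup O')=1$ for generic $\pi$ by Lemma~\ref{lem:generic}. The set $O\cap O'$ is a countable union of null rectangles. Each has a null side, so $\pi(O\cap O')=0$ for all $\pi\in S(h)$. Thus $O'$ serves for the complement of $O$.
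\end{proof}

\paragraph{Locking the estimator.} Fix an estimator as in the theorem. For $f\in\F$ define
\[
B_{f,n}=\big\{x\in(\R^d)^n:\ \Prob\big(\rho(\est_n(x),\theta(f))>r\big)\ge1/2\big\},
\]
where the probability refers to the randomization. By assumption, $\pi(B_{f,n})\to0$ for every ergodic dynamic system $\pi\in S(f)$. If $\rho(\theta(f),\theta(g))>2r$, then $B_{f,n}\cup B_{g,n}=(\R^d)^n$. In that case Lemma~\ref{lem:baire} gives, for every density $h$ and generic $\pi\in S(h)$,
\begin{equation}\label{eq:sum}
\pi(B^*_{f,n})+\pi(B^*_{g,n})\ge1\quad\text{for all }n.
\end{equation}
Say that $s$ \emph{locks} $f$ if $f\in H_s$ and $\sup_{\pi\in S_s(f)}\pi(B^*_{f,n})\le1/8$ for all large $n$.

\begin{lemma}\label{lem:lock}
If $f\in\F\cap H_s$, then some refinement of $s$ locks $f$.
\end{lemma}

\begin{proof}
The sets $D_m=\{\pi\in S(f):\pi(B^*_{f,n})\le1/8\text{ for all }n\ge m\}$ are closed, by lower semicontinuity. By Lemmas~\ref{lem:generic} and~\ref{lem:baire}, their union has a meagre complement. Baire's theorem shows that some $D_m$ has an interior point $\pi$ in the nonempty open set $S_s(f)$. Take $s'=(k',V')$ with $k'$ large and $V'$ a sufficiently small rational box around $\pi_{k'}$. Then $s'$ refines $s$ and $\pi\in S_{s'}(f)\subset D_m$.
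\end{proof}

Fix a free ultrafilter $\mathcal U$ on the positive integers, and for $h\in H_s$ put
\[
b_{f,s}(h)=\lim_{n\to\mathcal U}\ \sup_{\pi\in S_s(h)}\pi(B^*_{f,n})\in[0,1].
\]
A mixture of laws in $S_s(h)$ and $S_s(h')$ follows the pattern $s$, and its marginal is the corresponding mixture of $h$ and $h'$. Hence $b_{f,s}$ is concave.

\begin{lemma}\label{lem:cert}
If $s$ locks $f$, there are a certificate $N_{f,s}$ for $f$ and increasing Borel sets $E_j$ with $f(E_j)\to1$ such that the following holds. Every density $h\in N_{f,s}$ belongs to $H_s$ and is absolutely continuous with respect to $f$. If also $h\le Cf\one_{E_j}$ for some $C$ and $j$, then $b_{f,s}(h)<1/2$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of $u\in L_\infty(f)$ for which $uf$ is a density in $H_s$. By \eqref{eq:open}, the constant $1$ is interior to $\mathcal C$ relative to the hyperplane $\{f(u)=1\}$. The function $u\mapsto b_{f,s}(uf)$ is bounded and concave, and is at most $1/8$ at $1$. The Hahn--Banach theorem gives a bounded linear functional $\Lambda$ on $L_\infty(f)$ with
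\begin{equation}\label{eq:super}
0\le b_{f,s}(uf)\le1/8+\Lambda(u-1),\qquad u\in\mathcal C.
\end{equation}
We use the decomposition of \citet{YH52}: any bounded linear functional on $L_\infty(f)$ can be written as $\Lambda(u)=f(eu)+\Lambda_0(u)$, where $e\in L_1(f)$ and there are increasing sets $E_j$ with $f(E_j)\to1$ such that $\Lambda_0(u)=0$ whenever $u$ vanishes outside some $E_j$.

Let $u_j=\one_{E_j}/f(E_j)$. By \eqref{eq:open}, $2-u_j\in\mathcal C$ for large $j$, and \eqref{eq:super} gives
\[
0\le1/8+f(e(1-u_j))+\Lambda_0(1).
\]
The middle term tends to zero, so $\Lambda_0(1)\ge-1/8$. Applying \eqref{eq:super} again, every $h\in H_s$ with $h\le Cf\one_{E_j}$ satisfies
\begin{equation}\label{eq:affine}
b_{f,s}(h)\le1/4+h(e)-f(e).
\end{equation}
Let $e'=\max\{e,-K\}$ where $f>0$ and $e'=\infty$ elsewhere, with $K$ so large that $f(e')<f(e)+1/4$. Define $N_{f,s}$ by requiring that $\mu(e')<f(e)+1/4$ and that $\mu[k]$ lie in an open box around $f[k]$ small enough for \eqref{eq:open}. The first requirement forces $\mu(\{f=0\})=0$. Since $e'\ge e$, it also makes the right side of \eqref{eq:affine} less than $1/2$.
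\end{proof}

\paragraph{Making the certificates disjoint.} Different densities may be locked by incompatible patterns. We get around this by ordering the patterns. Enumerate as $(s_i,Q_i)$, with $s_i=(k_i,V_i)$, all pairs consisting of a pattern and a closed rational box such that every density $h$ with $h[k_i]\in Q_i$ lies in $H_{s_i}$. By Lemma~\ref{lem:lock} and \eqref{eq:open}, each $f\in\F$ has an index $i(f)$ such that $s_{i(f)}$ locks $f$ and $f[k_{i(f)}]$ is interior to $Q_{i(f)}$. Define the certificate $N_f$ by the following finitely many requirements on $\mu$.
\begin{enumerate}
\item For $i=i(f)$, the vector $\mu[k_i]$ is interior to $Q_i$, and $\mu\in N_{f,s_i}$.
\item For each $i<i(f)$ with $f[k_i]\notin Q_i$, the vector $\mu[k_i]$ lies in an open box around $f[k_i]$ that misses $Q_i$.
\item For each $i<i(f)$ with $f[k_i]\in Q_i$, we have $\mu\in N_{f,s}$, where $s$ is a fixed refinement of $s_i$ that locks $f$.
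\end{enumerate}

Suppose that $\rho(\theta(f),\theta(g))>2r$ and that a density $h$ lies in $N_f\cap N_g$. We may assume that $i=i(f)\le i(g)$. Then $h[k_i]\in Q_i$, so the second requirement for $g$ cannot apply to this $i$. Hence $N_f\subset N_{f,s_i}$ and $N_g\subset N_{g,s}$ for a pattern $s$ that refines $s_i$ and locks $g$.

Let $E_j$ and $E'_j$ be the sets that Lemma~\ref{lem:cert} attaches to these two certificates, and put
\[
G_j=E_j\cap E_j'\cap\{h\le j\min(f,g)\}.
\]
Since $h$ is absolutely continuous with respect to both $f$ and $g$, we have $h(G_j)\to1$. The density $h'=h(\cdot\mid G_j)$ satisfies $h'(e)\le h(e)/h(G_j)$ for every test $e$, so it lies in $N_f\cap N_g$ for large $j$. Lemma~\ref{lem:cert} now yields
\[
b_{f,s_i}(h')+b_{g,s}(h')<1.
\]
On the other hand, $S_s(h')$ is a nonempty open subset of $S(h')$, so it contains a law $\pi$ satisfying \eqref{eq:sum}. This law also belongs to $S_{s_i}(h')$, and therefore $b_{f,s_i}(h')+b_{g,s}(h')\ge1$. The contradiction shows that $\theta$ is $2r$-separated. \qed

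\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

Statement (i) implies (ii) and (iii), and (ii) implies (iv) by Theorem~\ref{thm:quant}(b).

\paragraph{From (iv) to (i).} Let $\est_n^{(m)}$ be the estimator of Theorem~\ref{thm:quant}(a) for $\eps=2^{-m}$. Report $\est_n^{(M_n)}$, where $M_n$ is the largest $m\le n$ such that
\[
\rho(\est_n^{(j)},\est_n^{(j+1)})\le2^{1-j}\quad\text{for all }1\le j<m.
\]
For each fixed $m$, almost surely $M_n\ge m$ for all large $n$, and the error is eventually at most $2^{-m}+\sum_{j\ge m}2^{1-j}=5\cdot2^{-m}$.

\paragraph{From (iii) to (ii).} Let $X$ be stationary and ergodic, and let $\xi=(\xi_t)$ be independent fair bits, independent of $X$. Put $Y_1=X_1$ and $Y_{t+1}=X_{1+\xi_1+\cdots+\xi_t}$. The process $Y$ has the same marginal as $X$, and is generated by the measure preserving map $\tau(\xi,X)=(\sigma\xi,\sigma^{\xi_1}X)$.

We check that $\tau$ is mixing. It suffices to consider functions $a(\xi)u(X)$ and $b(\xi)v(X)$, where $u,v$ are square integrable and $a,b$ depend on the $\xi_j$ with $|j|\le m$. Let $Uv=v\circ\sigma$. For $t>2m$, averaging $\Exs[(au)\cdot(bv)\circ\tau^t]$ over $\xi_{m+1},\ldots,\xi_{t-m-1}$ replaces $v$ by $((I+U)/2)^{t-2m-1}v$. This tends to $\Exs v$ in $L_2$, by the spectral theorem and ergodicity. So the expectation tends to $\Exs(au)\,\Exs(bv)$.

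Applying the estimator of (iii) to $Y_1,\ldots,Y_n$ therefore gives a randomized estimator, based on $X_1,\ldots,X_n$, that satisfies (ii). \qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{sec:prob}

Statement (i) implies (ii), so two implications remain.

\paragraph{From (iii) to (i).} For each $m$, cover $\F$ by basic weakly open sets on which $\theta$ varies by at most $1/m$, and take a countable subcover. Let $u_1,u_2,\ldots$ be all the functions used to define these sets, rescaled to take values in $[0,1]$. Then $\theta$ is continuous on $\F$ for the pseudometric
\[
\Delta(\mu,\nu)=\sum_i2^{-i}|\mu(u_i)-\nu(u_i)|.
\]
Let $(g_j)$ be dense in $\F$ in $L_1$, and report $\theta(g_{j_n})$, where $j_n$ is the first minimizer of $\Delta(P_n,g_j)$ over $j\le n$. For a contaminated sample from $f$ we have $\Delta(P_n,f)\to0$ almost surely. Hence $\Delta(g_{j_n},f)\to0$, which gives (i).

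\paragraph{From (ii) to (iii).} Suppose that $\theta$ is not weakly continuous at $f$. Then, for some $\eps>0$, the density $f$ lies in the weak closure of $\Gamma=\{g\in\F:\rho(\theta(g),\theta(f))>\eps\}$. We construct an auxiliary problem that is not estimable, and then solve it with the estimator of (ii).

Let $d_{BL}$ be the bounded Lipschitz metric for convergence in distribution. It is at most the $L_1$ distance, and its open balls are weakly open. By Mazur's theorem, for every $k$ there is a finite convex combination $m_k=\sum_j\lambda_{kj}g_{kj}$ of members of $\Gamma$ with
\[
d_{BL}(g_{kj},f)<1/k,\qquad\|m_k-f\|_1\le1/(4k).
\]
The functions $g_{kj}\min\{1,f/m_k\}$ fall short of mass one by amounts whose weighted mean is $\int(m_k-f)_+\le1/(8k)$. Discard the $j$ whose shortfall exceeds $1/(4k)$. The remaining weights sum to at least $1/2$.

Decrease each remaining function slightly, and write the result as $(1-a_{kj})h_{kj}$, where $h_{kj}$ is a density and $0<a_{kj}\le1/(2k)$. A continuum of densities can be obtained in this way, so we can make the $h_{kj}$ distinct from each other and from $f$. For suitable densities $r_{kj}$ we then have
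\begin{equation}\label{eq:aux}
g_{kj}=(1-a_{kj})h_{kj}+a_{kj}r_{kj},\qquad\sum_j\lambda_{kj}h_{kj}\le2f,\qquad d_{BL}(h_{kj},f)\le2/k.
\end{equation}
On $\F'=\{f\}\cup\{h_{kj}\}$, define $\theta'(f)=\theta(f)$ and $\theta'(h_{kj})=\theta(g_{kj})$.

For a test $e$ of $f$ and a bounded Lipschitz function $u$, \eqref{eq:aux} gives
\[
\limsup_{k\to\infty}\sum_j\lambda_{kj}|h_{kj}(e)-f(e)|\le3f(|e-u|).
\]
The right side can be made arbitrarily small, so the left side is zero. Since the weights sum to at least $1/2$, every certificate for $f$ contains some $h_{kj}$. Thus $\theta'$ is not $\eps$-separated.

Now relabel the pairs $(k,j)$ by a single index $i$, so that $a_i\to0$ and $d_{BL}(h_i,f)\to0$. Given an ergodic process $X$ with marginal in $\F'$, let $I_t$ be the first minimizer of $d_{BL}(P_t,h_i)$ over $i\le t$. Take independent uniform variables $U_t$ and independent variables $V_{t,i}\sim r_i$, all independent of $X$. Set
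\[
Z_t=V_{t,I_t}\ \text{ if }U_t\le a_{I_t},\qquad Z_t=X_t\ \text{ otherwise}.
\]
If the marginal is $f$, then $I_t\to\infty$ almost surely, so $Z$ is a contaminated sample from $f$. If the marginal is $h_i$, then almost surely $I_t=i$ for all large $t$, because $h_i$ is isolated in $\F'$ for $d_{BL}$. In that case $Z$ eventually agrees with the process obtained by using $i$ at every step. That process is stationary and ergodic, and its marginal is $g_i$ by \eqref{eq:aux}. So $Z$ is a contaminated sample from $g_i$.

Applying the estimator of (ii) to $Z$ thus estimates $\theta'$ consistently from every ergodic process with marginal in $\F'$. This contradicts Theorem~\ref{thm:main}. \qed

\section{Discussion}\label{sec:disc}

For ergodic data the Monte Carlo viewpoint loses nothing. Any functional of the marginal density that can be estimated at all can be estimated from sample averages, without using the order of the observations. Bounded averages suffice exactly when the problem tolerates vanishing contamination. For Fourier methods, a known square integrable envelope is enough, whereas smoothness with unknown constants is not.

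Our results concern consistency, and leave three questions open. The maps $T$ in Theorem~\ref{thm:main} are only measurable, and smooth systems may allow more functionals to be estimated. For transition densities, the sufficient conditions apply to the pairs $(X_t,X_{t+1})$, but our necessity proof does not, because consecutive pairs overlap. Lastly, Theorem~\ref{thm:quant} leaves a factor of two in the best asymptotic error.

\appendix
\section{Proofs of remaining results}\label{sec:app}

\subsection{Proof of Corollary~\ref{cor:top}}

If $\theta$ is $\eps$-separated and $g\in\F\cap N_f$, then $g\in N_f\cap N_g$, so $\rho(\theta(f),\theta(g))\le\eps$. This gives continuity.

Conversely, let $\F=\{f_1,f_2,\ldots\}$ and let $\theta$ be continuous. Choose a certificate for $f_i$, with tests $\E_i$, that contains no $f_j$ with $\rho(\theta(f_i),\theta(f_j))>\eps$. Choose $c_i<1$ with $f_i(e)<c_i$ for all $e\in\E_i$. For $i<j$ with $\rho(\theta(f_i),\theta(f_j))>\eps$, some $e_{ij}\in\E_i$ has $f_j(e_{ij})\ge1$, so $f_j(\min\{e_{ij},K_{ij}\})>c_i$ for some finite $K_{ij}$. Define $N_{f_j}$ by the inequalities $\mu(e)<c_j$ for $e\in\E_j$, together with $\mu(\min\{e_{ij},K_{ij}\})>c_i$ for these finitely many $i$. These certificates show that $\theta$ is $\eps$-separated.

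For (b), apply Theorem~\ref{thm:main} to the indicator of one family on the union of the two. Separating certificates have disjoint open unions over the two families. Conversely, disjoint open sets contain separating certificates. \qed

\subsection{Proof of Corollary~\ref{cor:comp}}

Let $e$ be a test of $f\in\F$. For all $g\in\F$ we have $0\le g(e)-g(\min\{e,K\})\le Cf((e-K)_+)$, and the bound tends to zero as $K\to\infty$. So $g\mapsto g(e)$ is weakly continuous on $\F$, and the Monte Carlo and weak topologies agree there. The first claim follows from Corollary~\ref{cor:top}(a) and Theorem~\ref{thm:robust}.

If $\F$ is also closed and convex, it is weakly compact by the Dunford--Pettis theorem, since its members are bounded by one integrable function. Continuity of the identity from the weak to the norm topology then makes $\F$ compact in norm. Conversely, the two topologies agree on every norm compact set. \qed

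\end{document}
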